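# Fairness in model-sharing games for classification: leveling down and the Littlestone dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents with different amounts of data train one shared model, two guarantees are natural: contributing more should not lead to higher expected error, and agents with similar tasks should have similar errors. Donahue and Kleinberg proved both for averaging in mean estimation, the second as a bound of $2c+1$ on the error ratio. We ask whether any method can provide them, for every population of agents, in binary classification with zero-one loss.

For halfspaces in $\mathbb R^d$, either guarantee forces leveling down. With $M$ agents, the smallest holding $n_1$ examples, the optimal worst-case error on identically distributed noiseless data is $\Theta(\min\{1,d/(Mn_1)\})$, however much data the others hold. A lower bound of $\Omega(1/(Mn_1))$ holds for every class of infinite Littlestone dimension, even if the guarantee has a small inverse-polynomial slack.

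Conversely, every class of finite Littlestone dimension can be learned fairly once the total amount of data is large, however it is split among a fixed number of agents. We obtain the exact $2c+1$ bound with realizable accuracy, and both guarantees up to superpolynomially small slack with agnostic accuracy. In this sense, fair model sharing is possible for exactly the classes that are learnable online or with approximate differential privacy.

## 1 Introduction

Suppose that several hospitals agree to train one diagnostic classifier. A research hospital brings a million labeled records, and a rural clinic brings a hundred. Each would like a promise before signing. The clinic wants to know that if its task resembles the others', then so will its error. The research hospital wants to know that its million records will not leave it with higher error than the clinic.

Donahue and Kleinberg [1] showed that both promises can be kept in the mean estimation game of [2]. Under sample-weighted averaging, larger players have lower expected error, and no two errors differ by a factor above $2c+1$. Here $c$ is the largest sample size multiplied by the ratio of task heterogeneity to noise. These promises come for free: if the players' means coincide, averaging uses all of the data. The authors expected many aggregation methods to behave similarly, and asked what fairness other methods can offer.

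The standard tasks of federated learning are classification problems. There, one can always keep both promises by *leveling down*: every hospital discards all but a hundred records, and the remainder are treated symmetrically. The question is whether a fair method can do better.

**The present work:** We answer this question for all shared-model methods and all binary hypothesis classes, under zero-one loss. There are $M$ players with $N$ examples in total, and the smallest player has $n_1$.

- **For halfspaces, leveling down is optimal.** Among methods that keep either promise in every population, the best worst-case error is $\Theta(\min\{1,d/(Mn_1)\})$, even when all players turn out to have the same noiseless distribution. Without a promise, error $O(d/N)$ is achievable. A lower bound of $1/(64Mn_1)$ holds for every class of infinite Littlestone dimension. It still holds with any constant in place of the 2 in $2c+1$, or with additive slack $10^{-14}N^{-7}$.

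- **For finite Littlestone dimension, the surplus data can be used.** For large $N$ and any split, one method satisfies the $2c+1$ bound exactly and has small error whenever the pooled distribution is realizable. For fixed $M$, a second method keeps both promises up to slack $\exp(-\Omega(N^{1/9}))$ and competes with the best hypothesis on arbitrary pooled distributions.

The two promises have opposite motives, since one protects small players and the other rewards large ones. Our results show that they meet the same obstacle.

## 2 Related work and fairness definitions

Write $err_i$ for the expected error of player $i$, who has $n_i$ examples. As in [1], the expectation includes the draw of each player's task from a common population. Section 3 defines $err_i$ and $c$ formally. We call a guarantee *exact* if its slack $\delta$ is zero.

### 2.1 Egalitarian fairness

Much of fair federated learning aims to make client losses similar [3, 4]. We use the form of this goal proved in Theorem 1 of [1].

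**Definition 1.** A method is *$\delta$-egalitarian* if, in every population, $err_i\le(2c+1)\,err_j+\delta$ for all players $i,j$.

Leveling down has been observed empirically in fair classifiers [5], and it motivates replacing loss parity by parity of loss gaps [6]. Than [7] proves conflicts between consistency and bounds on the ratio of subgroup costs. Our lower bound differs in that the guarantee is only in expectation over statistically identical players, and the loss of accuracy occurs when they all have the same distribution.

### 2.2 Ordered fairness

Collaborative fairness asks that contributions be rewarded [8]. We use a minimal version, which is Property 1 in the definition of a modular method in [1].

**Definition 2.** A method is *$\delta$-ordered* if, in every population, $err_j\le err_i+\delta$ whenever $n_j\ge n_i$.

A related requirement is that a single learner's expected error never increase with its sample size. Bousquet et al. [9] showed that every PAC learnable class can be learned in this way. We find that monotonicity *across players* is far more restrictive.

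### 2.3 Littlestone classes

Finite Littlestone dimension characterizes online learnability [10] and approximately differentially private PAC learnability [11, 12]. We do not know of an earlier characterization of fairness between clients by this dimension. Our lower bound is a direct argument and does not pass through privacy.

Our upper bounds borrow several ideas. Lemma 2 combines the irreducibility technique of Ghazi et al. [13], refined by Lyu [14], with the good sets of Malliaris and Shelah [15]. Short lists of good hypotheses also appear in work on list replicability [16]. Theorem 3 uses the exponential mechanism [17], sampled by a variant of the exponential Bernoulli race of Dughmi et al. [18].

## 3 Model and assumptions

### 3.1 Model-sharing methods

Examples are pairs $(x,y)\in X\times\{\pm1\}$. All distributions have finite support, which avoids measurability questions. A *model* is any function $f:X\to[-1,1]$, and it predicts $+1$ with probability $(1+f(x))/2$. Its error on a distribution $P$ is

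$$L_P(f)=\frac{1-\nu_P(f)}2,\qquad\text{where }\ \nu_P(x)=P(x,1)-P(x,-1),\quad \nu_P(f)=\sum_x\nu_P(x)f(x).$$

The dissimilarity of two tasks is the largest difference in any model's error:

$$\Delta(P,Q)=\sup_f|L_P(f)-L_Q(f)|=\tfrac12\|\nu_P-\nu_Q\|_1 .$$

The noise of $P$ is $v(P)=\mathbb E\,\mathrm{Var}(y\mid x)\in[0,1]$. It is concave in $P$, because it equals $\min_f\mathbb E(y-f(x))^2$.

There are $M\ge2$ players, of sizes $1\le n_1\le\dots\le n_M$. Put

$$N=\sum_i n_i,\qquad k=Mn_1 .$$

A *population* is a finitely supported distribution over distributions. The players' distributions $P_1,\dots,P_M$ are drawn independently from it, and player $i$ then draws $n_i$ independent examples from $P_i$. Define

$$\sigma^2=\mathbb E\,\Delta(P_1,P_2)^2,\qquad \mu_e=\mathbb E\,v(P_1),\qquad c=n_M\sigma^2/\mu_e .$$

When $X$ is a single point, these are the parameters of [1], up to a factor of 2 in $\sigma^2$ and $c$. Conditions involving $c$ are imposed only when $\mu_e>0$.

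A *method* $A$ maps the $M$ samples to one shared model, and $err_i=\mathbb E\,L_{P_i}(A)$. It may be randomized, may treat players differently, and may output models outside the hypothesis class. Write $a_P(x)=\mathbb E\,A(x)$ for its mean prediction when every player has distribution $P$.

Let $H\subseteq\{\pm1\}^X$ be a nonempty class. A distribution is *realizable* if some $h\in H$ has zero error on it. We measure accuracy in the setting most favorable to collaboration:

$$\mathrm{Risk}_H(A)=\sup_{P\text{ realizable}}L_P(a_P).$$

Our upper bounds also cover heterogeneous players, through the pooled distribution $\bar P=\sum_i(n_i/N)P_i$.

### 3.2 Results from learning theory

Consider a complete binary tree of depth $R$ with a point of $X$ at each internal node. A path is a sequence $(x_1,y_1),\dots,(x_R,y_R)$ in which $x_r$ is determined by $y_1,\dots,y_{r-1}$. The tree is *shattered* by $H$ if every path agrees with some $h\in H$. The *Littlestone dimension* $\mathrm{Ldim}(H)$ is the supremum of the depths of shattered trees, with $\mathrm{Ldim}(\emptyset)=-1$. It is at least the VC dimension. We use three standard facts.

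**(F1)** If both classes $\{h\in H:h(x)=\pm1\}$ have Littlestone dimension at least $r$, then $\mathrm{Ldim}(H)\ge r+1$.

**(F2)** [19] Let a class have VC dimension at most $\ell$, where $\ell\ge1$. Let $L_S$ be the empirical error on $n$ independent examples from $P$, and let $E=\sup_f|L_S(f)-L_P(f)|$ over the class. For a universal constant $C$,

$$\mathbb E E\le C\sqrt{\ell/n},\qquad \Pr\big[E>C\sqrt{\ell/n}+t\big]\le e^{-2nt^2}.$$

**(F3)** [20] A class of VC dimension $\ell$ has a learner with expected error $O(\ell/n)$ from $n$ independent examples of any realizable distribution.

### 3.3 Scope and social impact

Our lower bound concerns promises made for all populations. It does not show that a given deployment is unfair, and it is not a recommendation to discard data.

As in [1], heterogeneity measures how the players' *tasks* differ, so players may differ in their noise while $\sigma=0$. This choice matters for Definition 1, but it plays no role in Definition 2. We do not rule out bounds on the error ratio that stay above 1 as $\sigma\to0$, such as the sub-proportionality bound of [1].

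## 4 Fairness forces leveling down

### 4.1 Motivation

Imagine that a hospital has a few records whose labels are coin flips. Every model errs on half of them, so their location has no effect on the hospital's task. Their location can nevertheless affect the learned model.

We will see that in a fair method, such task-irrelevant changes must have the same influence whether they occur at the smallest player or at an average player. The smallest player can barely detect them, so they must have little influence at all. On a deep shattered tree, a sequence of such changes erases the information that the learner needs.

### 4.2 A tight lower bound

The argument needs much less than either Definition 1 or Definition 2. Let $\overline{err}=\frac1M\sum_j err_j$.

**Definition 3.** For $\lambda,\delta\ge0$, a method is *$(\lambda,\delta)$-fair* if there is a sign $b_0\in\{\pm1\}$ such that, in every population with $\mu_e>0$,

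$$b_0\,(err_1-\overline{err})\le\lambda\sigma^2/\mu_e+\delta .$$

A $\delta$-ordered method is $(0,\delta)$-fair. A $\delta$-egalitarian method is $(2n_M,\delta)$-fair, since errors are at most 1. The definition also covers a ratio bound $1+Kc$ for any $K$, and a promise that the smallest player does *best*.

**Theorem 1.** Let $0<\varepsilon\le1/(64k)$ and $u=1+N\varepsilon$. Let $A$ be $(\lambda,\delta)$-fair, with

$$\delta\le\frac{10^{-10}}{M^2u^4\,(N+\lambda u^2/\varepsilon)}.\tag{1}$$

1. If $\mathrm{Ldim}(H)>128u^2$, then $\mathrm{Risk}_H(A)\ge\varepsilon$.
2. If $H$ is the class of halfspaces in $\mathbb R^d$, then $\mathrm{Risk}_H(A)\ge\varepsilon\min\{d,k\}$.

When $\delta=0$, condition (1) holds for every $\lambda$.

**Corollary 1.** Let $\delta\le10^{-14}N^{-7}$, and consider the methods that are $\delta$-ordered or $\delta$-egalitarian. If $\mathrm{Ldim}(H)=\infty$, each has risk at least $1/(64Mn_1)$. For halfspaces in $\mathbb R^d$, the optimal risk under either guarantee is

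$$\Theta\Big(\min\Big\{1,\frac d{Mn_1}\Big\}\Big),$$

and this order is attained by a method that gives all players exactly equal expected error.

*Proof.* Take $\varepsilon=1/(64k)$. Since $u\le2N/k$, $M\le k$ and $\lambda\le2N$, the denominator in (1) is at most $129\cdot64\,N^7$. So Theorem 1 applies.

For the upper bound, keep $n_1$ examples from each player, shuffle them, and apply (F3), with a fixed output on non-realizable samples. This method is symmetric in the players, so their expected errors are equal. Halfspaces have VC dimension $d+1$. ∎

The violations need not be negligible in size. Suppose that $\mathrm{Risk}_H(A)<K/N$, where $N\ge64Kk$ and $\mathrm{Ldim}(H)>128(1+K)^2$. Apply Theorem 1 with $\varepsilon=K/N$ and $\lambda=0$. In some population, the smallest player beats the average player by more than $10^{-10}/(M^2(1+K)^4N)$. For fixed $M$ and $K$, this is of the same order as the method's guaranteed error.

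### 4.3 Proving the lower bound

Write $e_{x,y}$ for the point mass at $(x,y)$, and $U_x=(e_{x,1}+e_{x,-1})/2$ for pure noise at $x$. Let $\mathrm{TV}$ denote total variation distance.

**Lemma 1.** Let $A$ be $(\lambda,\delta)$-fair and $w>0$. Suppose that $\nu_P=\nu_Q$, $\mathrm{TV}(P,Q)\le w$, and $v(P),v(Q)\ge w$. Then for every $x$,

$$|a_P(x)-a_Q(x)|\le2kw+2\pi M\sqrt{\Lambda\delta},\qquad\text{where }\Lambda=8N+4\lambda/w .$$

Without fairness, the natural bound would be $2Nw$. The lemma replaces $N$ by $k=Mn_1$.

*Proof.* For $t\in[0,1]$, let each player independently have type $Q$ with probability $t$, and type $P$ otherwise. Let $\Psi(t)=\mathbb E\,A(x)$. For $0<t<1$, define

$$I_j(t)=\mathbb E[A(x)\mid j\text{ has type }Q]-\mathbb E[A(x)\mid j\text{ has type }P],\qquad D(t)=\frac1M\sum_jI_j(t)-I_1(t).$$

Differentiating the product measure on types gives

$$\frac{d\Psi}{dt}=\sum_jI_j=M(I_1+D).$$

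Player 1 has only $n_1$ examples, so $|I_1|\le2n_1w$. It remains to bound $D$.

For $0<s\le1/2$ and $b\in\{\pm1\}$, replace the two types by

$$\tilde P=(1-s)P+s\,e_{x,-b},\qquad \tilde Q=(1-s)Q+s\,e_{x,b}.$$

Then $\nu_{\tilde Q}-\nu_{\tilde P}$ equals $2sb$ at $x$ and vanishes elsewhere. The new population therefore has $\sigma^2=2t(1-t)s^2$. By concavity of $v$, it has $\mu_e\ge w/2$.

Let $\tilde I_j$ and $\tilde D$ be the corresponding quantities for this population. The replacement changes each conditional expectation of $A(x)$ by at most $2Ns$, so $|\tilde D-D|\le8Ns$.

Let $\xi_j$ be the indicator that player $j$ has type $\tilde Q$. For a number $E_0$ that does not depend on $j$,

$$err_j=E_0-sb\,\mathbb E[(\xi_j-t)A(x)]=E_0-sb\,t(1-t)\tilde I_j .$$

Hence $err_1-\overline{err}=sb\,t(1-t)\tilde D$. Choose $b$ so that $b_0bD=|D|$. Fairness gives

$$s\,t(1-t)\,(|D|-8Ns)\le\frac{4\lambda\,t(1-t)s^2}{w}+\delta,$$

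and therefore

$$|D|\le\Lambda s+\frac{\delta}{s\,t(1-t)}.$$

This also holds for $s>1/2$, because $|D|\le4$. Taking the infimum over $s>0$ yields $|D(t)|\le2\sqrt{\Lambda\delta/(t(1-t))}$. Now integrate $d\Psi/dt$, using $\int_0^1dt/\sqrt{t(1-t)}=\pi$. ∎

*Proof of Theorem 1.* Set

$$R=\lceil128N^2\varepsilon^2\rceil+8,\qquad w=4\varepsilon/R,\qquad \zeta=2\pi M\sqrt{\Lambda\delta},$$

with $\Lambda$ as in Lemma 1. Then $64N\varepsilon\le R\le128u^2$ and $\Lambda\le128(N+\lambda u^2/\varepsilon)$. Together with (1), these give

$$Nw\le\tfrac1{16},\qquad RN^2w^2\le\tfrac18,\qquad 2Rkw\le\tfrac18,\qquad R\zeta\le\tfrac18.\tag{2}$$

**The hard distribution.** We use an anchor example $(x_0,y_0)$ and $m\le k$ trees of depth $R$. We require that any choice of one path in each tree, together with the anchor, agree with some $h\in H$.

For part 1, take $m=1$, using the root and one subtree of a shattered tree of depth $R+1$. For part 2, take $m=\min\{d,k\}$, anchor $(0,-1)$, and a binary search tree on the interval $(1,2)$ of each of $m$ coordinate axes. The halfspaces $\{x:\omega\cdot x\ge1\}$ can set the thresholds on these axes independently, as required.

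Choose an independent uniformly random path in each tree. Let $P^*$ put mass $w$ on each example of these paths, and the remaining mass $1-4m\varepsilon$ on the anchor. This distribution is realizable. We show that each tree contributes at least $\varepsilon$ to $\mathbb E\,L_{P^*}(a_{P^*})$.

**Erasing a path.** Fix one tree, and condition on the paths in the others. Let its path be $(x_1,y_1),\dots,(x_R,y_R)$, and let $P^\circ$ be the rest of the measure $P^*$. Define

$$P_{(r)}=P^\circ+w\sum_{q\le r}e_{x_q,y_q}+(R-r)wU_{x_0},$$

$$Q_{(r)}=P^\circ+w\sum_{q<r}e_{x_q,y_q}+wU_{x_r}+(R-r)wU_{x_0}.$$

Thus $P_{(R)}=P^*$. Fix a test index $i\le R$ and put $\varphi(P)=y_i\,a_P(x_i)$. For each $r>i$, we pass from $P_{(r)}$ to $P_{(r-1)}$ in two steps.

*Step 1: turn the deepest remaining example into noise.* Condition on $y_1,\dots,y_{r-1}$. This fixes $x_i$, $y_i$ and $Q_{(r)}$, while $y_r$ remains uniform. Generate each of the $N$ examples by first choosing a component of the mixture. If the component at depth $r$ is chosen at most once, the data have the same law under $P_{(r)}$, averaged over $y_r$, as under $Q_{(r)}$. It is chosen more than once with probability at most $N^2w^2/2$. Therefore

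$$|\mathbb E\varphi(P_{(r)})-\mathbb E\varphi(Q_{(r)})|\le N^2w^2 .$$

*Step 2: move that noise to the anchor.* The distributions $Q_{(r)}$ and $P_{(r-1)}$ differ only in the location of pure noise of mass $w$. They satisfy the hypotheses of Lemma 1, so

$$|\varphi(Q_{(r)})-\varphi(P_{(r-1)})|\le2kw+\zeta .$$

**The test label is lost.** Since $\mathrm{TV}(P_{(i)},Q_{(i)})\le w/2$, we have $|\varphi(P_{(i)})-\varphi(Q_{(i)})|\le Nw$. The label $y_i$ is independent of $(x_i,Q_{(i)})$, so $\mathbb E\varphi(Q_{(i)})=0$. Summing the steps and using (2),

$$\mathbb E\,[y_i\,a_{P^*}(x_i)]\le Nw+R\,(N^2w^2+2kw+\zeta)<\tfrac12 .$$

Each example on the path is therefore misclassified with probability at least $1/4$, and the tree contributes at least $Rw/4=\varepsilon$. Summing over the trees, some choice of paths has $L_{P^*}(a_{P^*})\ge m\varepsilon$. ∎

## 5 Fair model sharing for Littlestone classes

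### 5.1 Motivation

Section 4 suggests what a fair method should look like. Its mean prediction should depend on the players' tasks $\nu_{P_i}$, and not on where their noise lies. Averaging has this property in mean estimation. In classification, it is difficult to achieve because even choosing which hypotheses to examine can depend on the noise. We now show that finite Littlestone dimension is enough to overcome this.

### 5.2 Two fair methods

In both theorems, $\mathrm{Ldim}(H)\le\ell$ for an integer $\ell\ge1$, and $0<\varepsilon<1$.

**Theorem 2.** There are $N_0$ and $K$, depending only on $\ell$ and $\varepsilon$, with the following property. For any number of players and any sizes with $N\ge N_0$, there is an exactly egalitarian method such that

$$|err_i-err_j|\le K\sigma^2\,\frac{|n_i-n_j|}{N}$$

in every population. Moreover, $\mathbb E\,L_{\bar P}(A)\le\varepsilon$ for all $P_1,\dots,P_M$ whose pooled distribution $\bar P$ is realizable.

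This has the same form as the gap $2\sigma^2|n_i-n_j|/N$ computed in [1] for averaging.

**Theorem 3.** There are $N_0$ and $\alpha>0$, depending only on $\ell$, $\varepsilon$ and $M$, with the following property. For any sizes with $N\ge N_0$, there is a method that is both $\delta$-ordered and $\delta$-egalitarian, with $\delta=\exp(-\alpha N^{1/9})$. Moreover, for all $P_1,\dots,P_M$,

$$\mathbb E\,L_{\bar P}(A)\le\inf_{h\in H}L_{\bar P}(h)+\varepsilon .$$

Both results rest on one combinatorial lemma. It says that if many classifiers of some rank are good, then a classifier of higher rank is almost as good.

**Lemma 2.** For every $\gamma>0$, there are classes $\mathcal F_0,\dots,\mathcal F_{\ell+1}\subseteq\{\pm1\}^X$ and a number $B=B(\ell,\gamma)$ such that:

1. $H\subseteq\mathcal F_0$, $\mathcal F_{\ell+1}=\emptyset$, and $\mathcal F=\bigcup_r\mathcal F_r$ has Littlestone dimension at most $\ell$.
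2. For every $P$, $\theta$ and $r\le\ell$, if more than $B$ members of $\mathcal F_r$ have error at most $\theta$ on $P$, then some member of $\mathcal F_{r+1}$ has error at most $\theta+\gamma$.

*Proof.* Choose an integer $\kappa\ge\ell+1$ with $C\sqrt{\ell/\kappa}\le\gamma$, and let $\kappa_r=\kappa+\ell+1-r$. Put $f$ in $\mathcal F_r$ if

$$\mathrm{Ldim}\{h\in H:h=f\text{ on }T\}\ge r\qquad\text{for every }T\subseteq X\text{ with }|T|\le\kappa_r .$$

Clearly $H\subseteq\mathcal F_0$ and $\mathcal F_{\ell+1}=\emptyset$. On any $\ell+1$ points, each $f\in\mathcal F$ agrees with a member of $H$. So a tree of depth $\ell+1$ shattered by $\mathcal F$ would be shattered by $H$. This proves part 1.

Let $B=4(2\kappa_0)^\ell$, and let $\mathcal G\subseteq\mathcal F_r$ be a finite set of more than $B$ classifiers with error at most $\theta$. Suppose that at some point, both labels are used by at least a $1/(2\kappa_0)$ fraction of $\mathcal G$. By (F1), one of the two sides has smaller Littlestone dimension than $\mathcal G$. Replace $\mathcal G$ by that side, and repeat.

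This stops within $\ell$ steps. At the end, $|\mathcal G|\ge4$, and at every point the minority label has frequency below $1/(2\kappa_0)$. Let $g$ be the majority vote of $\mathcal G$. On any $\kappa_0$ points, more than half of $\mathcal G$ agrees with $g$.

Given $|T|\le\kappa_{r+1}$, take distinct $f,f'\in\mathcal G$ that agree with $g$ on $T$, and a point $x$ where they differ. Apply the definition of $\mathcal F_r$ to $f$ and $f'$ on $T\cup\{x\}$. By (F1), the class $\{h\in H:h=g\text{ on }T\}$ has dimension at least $r+1$. Hence $g\in\mathcal F_{r+1}$.

Finally, on every sample $S$ of size $\kappa$, some member of $\mathcal G$ agrees with $g$. Thus $L_S(g)\le\theta+\sup_{f\in\mathcal F}|L_S(f)-L_P(f)|$. Taking expectations and using (F2) gives $L_P(g)\le\theta+\gamma$. ∎

*Proof sketch of Theorem 2.* We construct an accurate classifier whose value at each point is a bounded polynomial in $\nu$. Polynomials can be estimated without bias, so noise has no effect on the mean prediction. The difficulty is that $\nu$ is a signed measure, so sums over samples can cancel. Lemma 2 supplies a classifier that can be listed from a sample so short that the classifier rarely errs on it. This prevents cancellation.

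*Proof sketch of Theorem 3.* We penalize classifiers of low rank. By Lemma 2, only boundedly many classifiers then have a nearly optimal score. We sample among them with exponential weights. Giving a player more weight moves this distribution monotonically, and smoothly, in that player's favor.

The full proofs are in Appendix A.

### 5.3 The characterization

**Theorem 4.** The following are equivalent for a class $H$.

1. $H$ has finite Littlestone dimension.
2. For all $M\ge2$ and $\varepsilon>0$, and all sufficiently large $N$, every split of $N$ examples among $M$ players admits an exactly egalitarian method of risk at most $\varepsilon$.
3. The same holds with an $N^{-8}$-ordered method.

*Proof.* Theorems 2 and 3 show that the first statement implies the other two. If $\mathrm{Ldim}(H)=\infty$, take $M=2$ and $n_1=1$. For large $N$, Corollary 1 shows that either guarantee forces risk at least $1/128$. ∎

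## 6 Discussion

The fairness guarantees of [1] cost nothing in mean estimation. For a shared linear classifier, either one removes the worst-case value of all data beyond the smallest player's share, up to a constant factor. The Littlestone dimension determines when surplus data can still drive the error to zero.

Personalization offers a way around the obstacle. Give each player a model trained only on the *other* players' data, truncated to sizes $n_1,\dots,n_{M-1}$. Each model is independent of its recipient's task, and all have the same law. The expected errors are therefore exactly equal, and for halfspaces the risk is $O(d/(N-n_M))$.

Several questions remain. Our positive results are information-theoretic, their values of $N_0$ are very large, and they use models outside $H$. We do not know whether every Littlestone class admits an *exactly* ordered method, or an exactly egalitarian method with agnostic accuracy. The halfspace lower bound uses inputs with $O(1+(N/k)^2)$ bits per coordinate, and the optimal rate at lower precision is open. Finally, our lower bound uses the fact that pure noise affects all models equally under zero-one loss. Strictly proper losses may behave differently.

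## A Proofs

Both proofs use the following identity. Fix players $i,j$ and put $g=L_{P_i}-L_{P_j}$. This is a linear functional on models, with $|g(f)|\le\Delta(P_i,P_j)\|f\|_\infty$. Let $a$ be the mean output given $P_1,\dots,P_M$, and let $a'$ be the mean output when $P_i$ and $P_j$ are exchanged. The exchange preserves the joint law of the distributions and negates $g$, so

$$err_i-err_j=\tfrac12\,\mathbb E\,[g(a)-g(a')].\tag{3}$$

### A.1 Proof of Theorem 2

A *polynomial* of degree at most $m$ is an expression

$$p(\nu)=\sum_{j=0}^m\ \sum_{x_1,\dots,x_j}p_j(x_1,\dots,x_j)\,\nu(x_1)\cdots\nu(x_j).$$

Its *size* is $\sum_j\sup|p_j|$. Size is subadditive and submultiplicative, and it bounds $|p(\nu_P)|$ for every $P$.

**Step 1: a classifier that is easy to list.** Put $\beta_{\ell+1}=\varepsilon/32$, and define $m_r$ and $\beta_r$ for $r=\ell,\dots,0$ in turn. By (F2), choose $m_r$ so that, for any class of VC dimension at most $\ell$, a sample of size $m_r$ estimates all errors within $\beta_{r+1}/8$ with probability at least $3/4$. Then set

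$$\beta_r=\min\{\beta_{r+1}/8,\ 1/(8m_r)\}.$$

Apply Lemma 2 with $\gamma=\beta_1/2$.

For a labeled sample $S$ of size $m_r$, its *list* is $\{f\in\mathcal F_r:L_S(f)\le\beta_{r+1}/4\}$ if this set has at most $B$ members, and is empty otherwise. For $\mathbf x\in X^{m_r}$, let $\mathcal L_r(\mathbf x)$ be the union of the lists over all labelings of $\mathbf x$. It has at most $2^{m_r}B$ members. Define

$$q_{r,f}(\nu)=\sum_{\mathbf x\in X^{m_r}}\mathbf 1[f\in\mathcal L_r(\mathbf x)]\prod_{i=1}^{m_r}f(x_i)\nu(x_i).$$

Let $P$ be realizable. Let $r$ be the largest index for which some $f^*\in\mathcal F_r$ has $L_P(f^*)\le\beta_r$. Such an index exists because $H\subseteq\mathcal F_0$.

By maximality and Lemma 2, at most $B$ members of $\mathcal F_r$ have error at most $\beta_{r+1}/2$. Hence, with probability at least $3/4$, the list of a sample from $P$ contains $f^*$. The classifier $f^*$ errs somewhere on this sample with probability at most $m_r\beta_r\le1/8$. Therefore

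$$q_{r,f^*}(\nu_P)=\mathbb E\Big[\mathbf 1[f^*\in\mathcal L_r(\mathbf x)]\prod_iy_if^*(x_i)\Big]\ge\frac34-\frac28=\frac12.\tag{4}$$

**Step 2: a polynomial classifier.** Let $Z=B\sum_{r\le\ell}2^{m_r}$. Since $\beta_\ell<\beta_{\ell+1}$, we can choose an integer $b$ such that

$$Z(1-\beta_{\ell+1})^b\le\beta_{\ell+1}\,\omega_0,\qquad\text{where }\omega_0=\tfrac14(1-\beta_\ell)^b .$$

Define

$$V_x(\nu)=\sum_{r=0}^{\ell}\sum_{f\in\mathcal F_r}f(x)\,q_{r,f}(\nu)^2\Big(\frac{1+\nu(f)}2\Big)^b .$$

For each $r$ and each tuple of points, at most $2^{m_r}B$ functions $f$ contribute to the coefficient. So $V_x$ is a polynomial of size at most $Z$.

At $\nu=\nu_P$, it is a vote in which the pair $(r,f)$ has weight $q_{r,f}^2(1-L_P(f))^b$. Since $|q_{r,f}|\le\Pr[f\in\mathcal L_r(\mathbf x)]$, we have $\sum_{r,f}q_{r,f}^2\le Z$.

Suppose that $P$ is realizable. By (4), the total weight $\Omega$ is at least $\omega_0$. Classifiers with error above $\beta_{\ell+1}$ carry weight at most $\beta_{\ell+1}\omega_0$. So the model $x\mapsto V_x(\nu_P)/\Omega$ has error at most $2\beta_{\ell+1}=\varepsilon/16$. Markov's inequality gives

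$$\Pr_{(x,y)\sim P}\,[\,yV_x(\nu_P)<\omega_0/2\,]\le\varepsilon/4 .$$

By the Weierstrass theorem, there is a univariate polynomial $T$ with $|T|\le1-\varepsilon/2$ on $[-Z,Z]$, and with $\mathrm{sign}(z)T(z)\ge1-\varepsilon$ whenever $\omega_0/2\le|z|\le Z$. Put $F_x=T(V_x)$. Then:

- $F_x$ has degree at most $m$ and size at most $\Gamma$, where $m\ge1$ and $\Gamma$ depend only on $\ell$ and $\varepsilon$.
- $|F_x(\nu_P)|\le1-\varepsilon/2$ for every $P$.
- For realizable $P$, the model $x\mapsto F_x(\nu_P)$ has error at most $3\varepsilon/4$.

**Step 3: the method.** Let $F_{x,j}$ be the coefficients of $F_x$. For examples $z_i=(x_i,y_i)$, define

$$G_x(z_1,\dots,z_m)=\sum_{j=0}^mF_{x,j}(x_1,\dots,x_j)\,y_1\cdots y_j .$$

Then $|G_x|\le\Gamma$. For independent $z_i\sim Q_i$, the expectation of $G_x$ depends only on $\nu_{Q_1},\dots,\nu_{Q_m}$. Replacing one $Q_i$ by $Q_i'$ changes it by at most $2\Gamma\Delta(Q_i,Q_i')$.

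Suppose that $N\ge\max\{m,4\Gamma m^2/\varepsilon\}$. Let $A(x)$ be the average of $G_x$ over all ordered $m$-tuples of distinct positions in the pooled sample.

Allowing repeated positions would give $F_x(\nu_S)$, where $S$ is the empirical distribution. It would change the average by at most $\Gamma m^2/N\le\varepsilon/4$. Hence $|A(x)|\le1-\varepsilon/4$. So $A$ outputs a valid model, and every player's error is at least $\varepsilon/8$.

The same comparison, with each position replaced by an independent draw from its distribution, gives $|\mathbb E\,A(x)-F_x(\nu_{\bar P})|\le\varepsilon/4$. For realizable $\bar P$, the expected error is thus at most $3\varepsilon/4+\varepsilon/8<\varepsilon$.

**Step 4: fairness.** The method is symmetric in the pooled examples. Exchanging $P_i$ and $P_j$ therefore amounts to changing the distributions at $|n_i-n_j|$ positions. Each position occurs in an $m/N$ fraction of the tuples, so

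$$\|a-a'\|_\infty\le2m\Gamma\,\Delta(P_i,P_j)\,\frac{|n_i-n_j|}N .$$

By (3), and using $\mu_e\le1$ and $err_j\ge\varepsilon/8$,

$$|err_i-err_j|\le m\Gamma\sigma^2\,\frac{|n_i-n_j|}N\le\frac\varepsilon4\,n_M\sigma^2\le2c\cdot err_j .$$

This proves the theorem with $K=m\Gamma$. ∎

### A.2 Proof of Theorem 3

**Step 1: few classifiers have a nearly optimal score.** Apply Lemma 2 with $\gamma=\varepsilon/(20(\ell+1))$. For $f\in\mathcal F$, let $\rho(f)=\max\{r:f\in\mathcal F_r\}$, and define

$$\mathrm{pen}(f)=5\gamma(\ell-\rho(f)),\qquad J_P(f)=L_P(f)+\mathrm{pen}(f).$$

Let $J_P^*=\min_{\mathcal F}J_P$, which is attained because $P$ has finite support. Let $\mathcal N_P(t)=\{f\in\mathcal F:J_P(f)\le J^*_P+t\}$.

If more than $B$ members of $\mathcal N_P(3\gamma)$ had the same rank, Lemma 2 would give a classifier of higher rank with score at most $J_P^*+3\gamma+\gamma-5\gamma$. This is impossible, so

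$$|\mathcal N_P(3\gamma)|\le B':=(\ell+1)B .$$

Also, every $f\in\mathcal N_P(3\gamma)$ satisfies

$$L_P(f)\le\inf_{h\in H}L_P(h)+5\gamma\ell+3\gamma\le\inf_{h\in H}L_P(h)+\varepsilon/4.\tag{5}$$

**Step 2: sampling with exponential weights.** Let $\eta$ be a large integer. For a finite nonempty set $\mathcal G\subseteq\mathcal F$, let $\pi_{P,\mathcal G}$ be the distribution on $\mathcal G$ proportional to $e^{-\eta J_P(f)}$.

We construct a sampler that uses at most $3\eta^4$ independent examples from $P$. Its output law will be within total variation $e^{-\alpha'\eta}$ of $\pi_{P,\mathcal G}$, simultaneously for all $\mathcal G$ with

$$\mathcal N_P(\gamma)\subseteq\mathcal G\subseteq\mathcal F,\qquad|\mathcal G|\le2B'.\tag{6}$$

Here $\alpha'>0$, and the required size of $\eta$, depend only on $\ell$ and $\varepsilon$.

First use $\eta^3$ examples to compute empirical scores $\hat J$, with minimum $\hat J^*$. Put

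$$\mathcal L=\{f\in\mathcal F:\hat J(f)\le\hat J^*+2\gamma\},\qquad\theta=\hat J^*-2/\eta .$$

Abort if $|\mathcal L|>B'$. By (F2), for large $\eta$, all scores are accurate within $1/\eta$ except with probability $e^{-\eta}$. On this event,

$$\mathcal N_P(\gamma)\subseteq\mathcal L\subseteq\mathcal N_P(3\gamma),\qquad J_P^*-3/\eta\le\theta\le J_P^*-1/\eta .$$

Condition on a first sample in this event.

Next run at most $\eta$ rounds. In each, choose $f\in\mathcal L$ uniformly and draw a $\mathrm{Poisson}(\eta^3)$ number of fresh examples, aborting if this number exceeds $2\eta^3$. Let $Y$ be the number of errors that $f$ makes on them. Accept $f$ with probability $\min\{1,W\}$, where

$$W=(1-\eta^{-2})^Y\,e^{\eta(\theta-\mathrm{pen}(f))}.$$

Output the first accepted classifier. After an abort, or if no round accepts, output the zero model.

Without the cap on the number of examples, $Y$ is Poisson with mean $\eta^3L_P(f)$. Its generating function, with the bound $(1-z)^\eta\le1-\eta z+\eta^2z^2/2$ for $z\in[0,1]$, gives

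$$\mathbb E\,W=e^{-\eta(J_P(f)-\theta)}\le1,\qquad \mathbb E\,W^\eta\le e^{-\eta^2(J_P(f)-\theta)+\eta/2}\le e^{-\eta/2}.$$

Now $(W-1)_+\le W^\eta$, and the cap is exceeded with probability at most $e^{-\eta^3/3}$. So each round can be coupled, except with probability $2e^{-\eta/2}$, to an ideal round that accepts $f$ with probability exactly $e^{-\eta(J_P(f)-\theta)}$.

An ideal round accepts with probability at least $e^{-3}/B'$, because $\mathcal L$ contains a minimizer of $J_P$. Conditional on acceptance, its output has law $\pi_{P,\mathcal L}$. Finally, $\pi_{P,\mathcal L}$ and every $\pi_{P,\mathcal G}$ satisfying (6) are within $2B'e^{-\gamma\eta}$ of $\pi_{P,\mathcal N_P(\gamma)}$. The total discrepancy is at most

$$e^{-\eta}+2\eta e^{-\eta/2}+\exp(-e^{-3}\eta/B')+4B'e^{-\gamma\eta},$$

which is at most $e^{-\alpha'\eta}$ for a suitable $\alpha'$ and large $\eta$.

**Step 3: the method.** Let $\eta=\lfloor N^{1/9}\rfloor$, with $N$ large enough that $3\eta^4\le\sqrt N$ and $N\ge M^2$. Choose weights $\omega_i$ that sum to 1 and are proportional to $n_i\mathbf 1[n_i\ge\sqrt N]$.

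Run the sampler on $P=\sum_i\omega_iP_i$. To supply an example, choose player $i$ with probability $\omega_i$ and take that player's next unused example. No player runs out. If the sampler returns $f$, output $(1-\varepsilon/2)f$.

On any distribution, the output has error $\varepsilon/4+(1-\varepsilon/2)L(f)$. In particular, all errors are at least $\varepsilon/4$. Since $\mathrm{TV}(P,\bar P)\le M/\sqrt N$, inequality (5) bounds the expected excess error on $\bar P$ by

$$\varepsilon/2+2M/\sqrt N+e^{-\alpha'\eta},$$

which is at most $\varepsilon$ for large $N$.

**Step 4: fairness.** Suppose that $n_j\ge n_i$, so that $\tau_0=\omega_j-\omega_i\in[0,1]$. Exchanging $P_i$ and $P_j$ changes $P$ to a mixture $P'$ with $J_{P'}=J_P+\tau_0g$, where $g=L_{P_i}-L_{P_j}$.

The set $\mathcal G=\mathcal N_P(\gamma)\cup\mathcal N_{P'}(\gamma)$ satisfies (6) for both $P$ and $P'$. On it, let $\pi_\tau$ be proportional to $e^{-\eta(J_P+\tau g)}$. Then

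$$\frac d{d\tau}\,\mathbb E_{\pi_\tau}g=-\eta\,\mathrm{Var}_{\pi_\tau}(g)\in[-\eta\,\Delta(P_i,P_j)^2,\ 0].$$

Integrate from $0$ to $\tau_0$, replace $\pi_0$ and $\pi_{\tau_0}$ by the sampler's output laws, and apply (3). With $\delta'=2e^{-\alpha'\eta}$, this gives

$$-\delta'\le err_i-err_j\le\eta\sigma^2/2+\delta' .$$

The left inequality says that the method is $\delta'$-ordered. For large $N$ we have $\eta\le\varepsilon N/M\le\varepsilon n_M$. Since $err_j\ge\varepsilon/4$ and $\mu_e\le1$, it follows that $\eta\sigma^2/2\le2c\cdot err_j$. The two inequalities together therefore show that the method is $\delta'$-egalitarian. Finally, $\delta'\le\exp(-\alpha N^{1/9})$ for $\alpha=\alpha'/2$ and large $N$. ∎
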